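\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\def\ep{\epsilon}
\def\d{\delta}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{Exact convergence conditions and stopping rules for the Dynamical Systems Method with maximal monotone operators
\footnote{Math subject classification: 47H05, 47J06, 47J35, 65J20.
Key words: dynamical systems method, ill-posed problems, maximal monotone operators, discrepancy principle, iterative methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $B$ be a maximal monotone operator in a real Hilbert space, and let $y$ be the minimal-norm solution of $B(u)\ni f$. We find all nonincreasing regularizing functions $\ep(t)\to0$ for which the Newton-type dynamical systems method (DSM) converges to $y$ for every $B$ and all initial data. They are the functions with $\int_0^te^{s-t}\ep(s)\,ds=O(\ep(t))$. For any other function, a trajectory can be unbounded, even if $B$ is smooth and the solution is unique. A rescaled residual converges to $y$ under the weaker condition $\int_0^\infty e^t\ep(t)\,dt=\infty$, which is also necessary. For noisy data we characterize the convergent a priori stopping rules and justify a discrepancy principle for arbitrary initial data. A globally convergent iterative process is given for $C^1$ operators.
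\end{abstract}

\section{Introduction}

We study the dynamical systems method (DSM) of Ramm [1] for the problem
$$
B(u)\ni f,\qquad f\in H, \eqno{(1.1)}
$$
in a real Hilbert space $H\ne\{0\}$. Our assumptions are these.

\medskip
A1) {\it $B$ is maximal monotone, the set $N:=\{u: f\in B(u)\}$ is not empty, and $y$ is the element of $N$ of least norm.}

A2) {\it The function $\ep:[0,\infty)\to(0,\infty)$ is locally Lipschitz, nonincreasing, and tends to zero.}
\medskip

The operator $B$ may be multivalued or unbounded, and it need not have a potential. Every continuous monotone map $H\to H$ is maximal monotone. We use the following standard facts (see [2, Chapter 23]). For $a>0$ the map $R_a:=(B+aI)^{-1}$ is single-valued, is defined on all of $H$, and satisfies
$$
\la R_ap-R_aq,p-q\ra\ge a\|R_ap-R_aq\|^2 . \eqno{(1.2)}
$$
The regularized solutions $V_a:=R_af$ satisfy
$$
d(a):=\|V_a-y\|\le\|y\|,\qquad \lim_{a\to0}d(a)=0. \eqno{(1.3)}
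$$

For $B\in C^1$ the Newton-type DSM is the Cauchy problem
$$
\dot u=-[B'(u)+\ep(t)I]^{-1}[B(u)+\ep(t)u-f],\qquad u(0)=u_0. \eqno{(1.4)}
$$
With $b=B(u)$ it takes a form which needs no derivative of $B$:
$$
b(t)\in B(u(t)),\qquad \dot b+\ep\dot u=-(b+\ep u-f),\qquad u(0)=u_0,\quad b(0)=b_0\in B(u_0). \eqno{(1.5)}
$$
A solution is a locally Lipschitz pair $(u,b)$, and differential relations are understood almost everywhere. When $f$ is replaced by noisy data $f_\d$, $\|f_\d-f\|\le\d$, the solution with the same initial pair is denoted by $(u_\d,b_\d)$. Put
$$
E(t):=e^{-t}\ep(0)+\int_0^te^{s-t}\ep(s)\,ds,\qquad \kappa(t):=\frac{E(t)}{\ep(t)}. \eqno{(1.6)}
$$

{\it We prove that, if $\dim H\ge2$, then $u(t)\to y$ for every problem (1.1) and every initial pair if and only if}
$$
K:=\sup_{t\ge0}\kappa(t)<\infty. \eqno{(1.7)}
$$
An equivalent condition is that, for some $C>0$ and $0\le c<1$,
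$$
\ep(s)\le Ce^{c(t-s)}\ep(t),\qquad 0\le s\le t. \eqno{(1.8)}
$$
It places no pointwise bound on $\dot\ep/\ep$. {\it We also prove that the rescaled residual $z(t):=(f-b(t))/E(t)$ always converges to $y$ if and only if}
$$
\int_0^\infty e^t\ep(t)\,dt=\infty. \eqno{(1.9)}
$$
For example, let $\ep(t)=e^{-ct}$. If $0<c<1$, both $u$ and $z$ converge to $y$. If $c=1$, then $z$ converges to $y$, but for a certain smooth operator in the plane every trajectory $u$ is unbounded. If $c>1$, both $u$ and $z$ can fail to converge to $y$.

In [1, Theorem 2.1] the operator is of class $C^2_{loc}$, the parameter $\ep$ is constant, and $y$ is obtained as the limit, as $\ep\to0$, of trajectories stopped at $t=-2\log\ep$. The error bound behind that theorem is the constant case of our estimate (2.1). Time-dependent $\ep$ are treated in [3] and [4]. The strongest earlier statement about (1.4) that we know of is due to Hoang and Ramm [5, Theorem 3.1]. It gives convergence for $B\in C^1$ and $|\dot\ep|/\ep<1/2$. The same authors justify a discrepancy principle for (1.4) with $C^2$ operators, functions $\ep$ decaying like a power of $t$, and restricted initial data ([6] and [7, Theorem 5]). We are not aware of earlier necessary conditions for (1.4).

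We take from [5] the use of the regularized residual as the unknown. Writing a Newton flow for a pair $(u,b)$ in the graph of $B$ is an idea of Attouch and Svaiter [8]. Abbas [9] added a Tikhonov term to their flow, for subdifferentials, with a constant coefficient of $\dot u$ and $\int_0^\infty\ep\,dt=\infty$. For the first-order flow $\dot u+B(u)+\ep u\ni f$, see [10] and [11].

Our sufficiency proofs keep the sign of the term $\dot\ep u$ in the equation for the residual, whereas [5] estimates its norm. Necessity is proved by constructing operators adapted to the given $\ep$. Section 2 contains these results, and Section 3 treats an iterative process.

\section{Statement and Proof of the Results}

Write $r_0:=b_0+\ep(0)u_0-f$ and $z_\d:=(f_\d-b_\d)/E$. We call $B$ a {\it smooth gradient} if it is the gradient of a convex $C^\infty$ function and each derivative $B^{(j)}$, $j\ge1$, is bounded on $H$. Such operators have the smoothness required in [1].

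\medskip
{\bf Theorem 2.1.} {\it Assume A1) and A2).

(i) Problem (1.5) has a unique global solution for every initial pair and all data. One has $\|u_\d(t)-u(t)\|\le\d/\ep(t)$ and
$$
\|u(t)-y\|\le\kappa(t)d(E(t))+\frac{e^{-t}}{\ep(t)}\Big[\|r_0\|+\int_0^te^{s}|\dot\ep(s)|\kappa(s)d(E(s))\,ds\Big]. \eqno{(2.1)}
$$
This part does not require $\ep(t)\to0$.

(ii) Let $K<\infty$. Then $\|u(t)-y\|\to0$. Stopping times $t_\d$ fixed in advance yield
$$
\lim_{\d\to0}\|u_\d(t_\d)-y\|=0 \eqno{(2.2)}
$$
for all problems, initial pairs and noisy data if and only if
$$
t_\d\to\infty\quad\hbox{and}\quad \d/\ep(t_\d)\to0\qquad(\d\to0). \eqno{(2.3)}
$$
Relation (2.2) also holds if $t_\d$ is the first time at which
$$
\|b_\d(t)-f_\d\|+e^{-t}\le\tau(\d), \eqno{(2.4)}
$$
where $\tau(\d)>0$ is any function with $\tau(\d)\to0$ and $\d/\tau(\d)\to0$. This time exists for all small $\d$.

(iii) Let $K=\infty$. If $\dim H=\infty$, there is a smooth gradient $B$ such that $B(u)=0$ has exactly one solution and (1.4), with $f=0$, has an unbounded trajectory. If $\dim H\ge2$, there is a smooth gradient with a trajectory that does not converge to $y$, even weakly.}

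\medskip
The second theorem describes what happens beyond the threshold (1.7).

\medskip
{\bf Theorem 2.2.} {\it Assume A1) and A2).

(i) If (1.9) holds, then
$$
\|z(t)-y\|\to0,\qquad \|u(t)-y\|=o\big(\sqrt{\kappa(t)}\big)\qquad(t\to\infty). \eqno{(2.5)}
$$
Moreover, $\|z_\d(t)-z(t)\|\le2\d/E(t)$, and rule (2.4) gives $\|z_\d(t_\d)-y\|\to0$.

(ii) If (1.9) fails, there are a smooth gradient on $\mathbb R$ and an initial point for which neither $u(t)$ nor $z(t)$ tends to $y$.

(iii) Suppose that (1.9) holds and $K=\infty$. For every positive function $\omega(t)\to0$ there is a smooth gradient on $\mathbb R^2$ such that, with $f=0$, every trajectory is unbounded and satisfies}
$$
\limsup_{t\to\infty}\frac{\|u(t)-y\|}{\omega(t)\sqrt{\kappa(t)}}=\infty .
$$

We prove the convergence statements first and then construct the examples. Put $\nu:=-\dot\ep\ge0$, $m:=E-\ep$ and $S:=e^tE$. Since $\dot E=\ep-E$, we have
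$$
\dot m=-m+\nu,\qquad m(t)=\int_0^te^{s-t}\nu(s)\,ds\ge0,\qquad \dot S=e^t\ep=S/\kappa. \eqno{(2.6)}
$$
Thus $\kappa\ge1$, the function $E$ is nonincreasing with limit $0$, and $S$ increases. In particular $E(t+1)\ge E(t)/e$. Condition (1.9) means that $S\to\infty$, or equivalently that $\int_0^\infty dt/\kappa=\infty$. Hence (1.7) implies (1.9).

If $K<\infty$, then $S(t)\ge e^{(t-s)/K}S(s)$ for $t\ge s$, which gives (1.8) with $C=K$ and $c=1-1/K$. Conversely, (1.8) and (1.6) give $K\le C/(1-c)$.

\medskip
{\bf Proof of Theorem 2.1(i).} In terms of $r:=b+\ep u-f$, problem (1.5) reads
$$
\dot r=-r-\nu u,\qquad u=R_{\ep}(f+r),\qquad r(0)=r_0. \eqno{(2.7)}
$$
By (1.2), $R_a$ is Lipschitz with constant $1/a$. The identity $R_{a'}p=R_a(p+(a-a')R_{a'}p)$ then shows that $R_ap$ is locally Lipschitz in $(a,p)$. On bounded time intervals the right side of the equation for $r$ is measurable in $t$, bounded for fixed $r$, and uniformly Lipschitz in $r$. So this equation has a unique global, locally Lipschitz solution. The functions $u=R_\ep(f+r)$ and $b=f+r-\ep u$ are locally Lipschitz and form the unique solution of (1.5).

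Let $P:=(b_\d-b)+\ep(u_\d-u)$. Then $P(0)=0$ and
$$
\dot P=-P+(f_\d-f)-\nu(u_\d-u).
$$
Monotonicity gives $\la b_\d-b,u_\d-u\ra\ge0$, so $\la P,u_\d-u\ra\ge0$. Hence $\la P,\dot P\ra\le-\|P\|^2+\d\|P\|$, and
$$
\|b_\d-b\|^2+\ep^2\|u_\d-u\|^2\le\|P\|^2\le\d^2. \eqno{(2.8)}
$$

Next put $x:=R_\ep(f-my)$ and $\rho:=r+my$. Since $V_E=R_\ep(f-mV_E)$, we have $\|x-V_E\|\le(m/\ep)d(E)$. This and (1.2) give
$$
\|x-y\|\le\kappa\,d(E),\qquad \la u-x,\rho\ra\ge\ep\|u-x\|^2. \eqno{(2.9)}
$$
By (2.6) and (2.7),
$$
\dot\rho=-\rho-\nu(u-x)-\nu(x-y). \eqno{(2.10)}
$$
Therefore $\la\rho,\dot\rho\ra\le-\|\rho\|^2+\nu\kappa\,d(E)\|\rho\|$, so $e^t\|\rho(t)\|$ does not exceed the bracket in (2.1). Since $\|u-x\|\le\|\rho\|/\ep$, estimate (2.1) follows. $\Box$

\medskip
{\bf Proof of Theorem 2.2(i).} Monotonicity, applied to difference quotients, gives $\la\dot u,\dot b\ra\ge0$. Hence $\la\dot u,r\ra=-\la\dot u,\dot b+\ep\dot u\ra\le0$, and (2.7) yields
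$$
\frac{d}{dt}\big[e^t\la u-y,r\ra\big]\le-e^t\nu\la u,u-y\ra .
$$
Also $\la u-y,r\ra\ge\ep\la u,u-y\ra$, because $f\in B(y)$. Define a measure $\mu_t$ on $[0,t]$ by
$$
\int\varphi\,d\mu_t:=\frac1{E(t)}\Big[\ep(t)\varphi(t)+\int_0^te^{s-t}\nu(s)\varphi(s)\,ds\Big].
$$
By (2.6) it is a probability measure. Integration of the differential inequality gives
$$
\int\la u,u-y\ra\,d\mu_t\le\frac{\la u_0-y,r_0\ra}{S(t)}. \eqno{(2.11)}
$$
Since $z=(\ep u-r)/E$, integration of (2.7) gives
$$
z(t)=\bar u_t-\frac{r_0}{S(t)},\qquad \bar u_t:=\int u\,d\mu_t. \eqno{(2.12)}
$$
Use $2\la u,u-y\ra\ge\|u\|^2-\|y\|^2$ in (2.11), and then use (2.12) and (2.7). With a constant $C$ independent of $t$, we obtain
$$
\int\|u\|^2d\mu_t\le C,\qquad \|b(t)-f\|\le CE(t),\qquad\|r(t)\|\le CE(t). \eqno{(2.13)}
$$
So far (1.9) has not been used.

Now let $S\to\infty$. For $t>T$ we have $\mu_t([0,T])\le S(T)/S(t)$. As $E\to0$, it follows that $\int E^2d\mu_t\to0$. Fix $a>0$. Since $f-aV_a\in B(V_a)$, monotonicity and (2.13) give
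$$
\la V_a,V_a-u(s)\ra\le a^{-1}\la b(s)-f,u(s)-V_a\ra\le Ca^{-1}E(s)\|u(s)-V_a\|.
$$
Integrate against $\mu_t$ and apply the Cauchy--Schwarz inequality. This gives $\limsup_{t\to\infty}\la V_a,V_a-\bar u_t\ra\le0$. The vectors $\bar u_t$ are bounded and $V_a\to y$ as $a\to0$, so $\limsup_{t\to\infty}\la y,y-\bar u_t\ra\le0$. By (2.11),
$$
\int\|u-y\|^2d\mu_t=\int\la u,u-y\ra\,d\mu_t+\la y,y-\bar u_t\ra\to0 .
$$
Together with (2.12), this proves the first relation in (2.5). The second holds because $\mu_t$ has an atom of mass $1/\kappa(t)$ at $t$. The bound for $z_\d-z$ follows from (2.8).

By (2.8), (2.13) and the inequality $e^{-t}\le E(t)/\ep(0)$, the left side of (2.4) is at most $C'E(t)+2\d$, where $C'$ does not depend on $\d$. For small $\d$ we have $2\d<\tau(\d)<1$. Then $t_\d$ is finite and $t_\d\ge\log(1/\tau(\d))>0$. By continuity, equality holds in (2.4) at $t_\d$, so $\tau(\d)-2\d\le C'E(t_\d)$. Thus $t_\d\to\infty$ and $\d/E(t_\d)\to0$, which gives $z_\d(t_\d)\to y$. $\Box$

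\medskip
{\bf Proof of Theorem 2.1(ii).} Since $\kappa\le K$, relation (2.5) gives $u(t)\to y$. By (2.8), conditions (2.3) imply (2.2). The times defined by (2.4) satisfy (2.3), by the end of the preceding proof and the bound $E\le K\ep$.

For necessity take $B=0$ and $f=0$. Then $y=0$ and
$$
u_\d(t)=e^{-t}u_0+f_\d\int_0^t\frac{e^{s-t}}{\ep(s)}\,ds .
$$
The choice $f_\d=0$, $u_0\ne0$ forces $t_\d\to\infty$. Now choose $u_0=0$ and $\|f_\d\|=\d$. For $t\ge1$ we have $\ep(t-1)\le eE(t)\le eK\ep(t)$, so $\|u_\d(t)\|\ge(1-e^{-1})\d/(eK\ep(t))$. This forces $\d/\ep(t_\d)\to0$. $\Box$

\medskip
In the examples $f=0$. Fix a nondecreasing $g\in C^\infty(\mathbb R)$ with $g=0$ on $(-\infty,0]$, $g>0$ on $(0,\infty)$ and $g=1$ on $[1,\infty)$. Put $G(s):=\int_0^sg$.

\medskip
{\bf Proof of Theorem 2.2(ii).} Here $S_\infty:=\sup S<\infty$. Take $B(u)=3S_\infty g(u-1)$ and $u_0=2$. Then $N=(-\infty,1]$, $y=0$ and $r_0>3S_\infty$. As long as $u\ge1$, equation (1.4) shows that $u$ decreases, and (2.12) gives $z\le2-3=-1$. But $u=1$ would imply $z=0$. Hence $u>1$ and $z\le-1$ at all times. $\Box$

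\medskip
{\bf A construction for $K=\infty$.} The other two examples are sums of penalties for nearly parallel half-spaces. When $\kappa$ is large, the trajectory slides a long way along one boundary before it can pass to the next.

Let $e_0,e_1,\dots$ be unit vectors with $e_k\perp e_0$ for $k\ge1$. Put $\xi:=\la u,e_0\ra$, $\zeta_k:=\la u,e_k\ra$ and $\beta_k:=8^{-k}$. Given $\eta_k>0$ and $0\le\gamma_k\le\beta_k/2$, define for $k\ge1$
$$
\ell_k:=1-\xi-\gamma_k\zeta_k,\qquad \phi_k:=\eta_k\beta_kG(\ell_k/\beta_k-1),\qquad\lambda_k:=\eta_kg(\ell_k/\beta_k-1).
$$
Each $\phi_k$ is convex, $\nabla\phi_k=-\lambda_k(e_0+\gamma_ke_k)$, and
$$
0\le\lambda_k\le\eta_k,\qquad\lambda_k>0\iff\ell_k>\beta_k,\qquad \ell_k\ge2\beta_k\ \Longrightarrow\ \lambda_k=\eta_k. \eqno{(2.14)}
$$
Write $\Lambda:=\sum_k\lambda_k$. We always require
$$
\eta_k\le\min\{\eta_{k-1}/2,\ \beta_k^k\},\qquad k\ge2. \eqno{(2.15)}
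$$
Then $\sum_{k\ge n}\eta_k\le2\eta_n$. The $j$-th derivative of $\nabla\phi_k$ is bounded by $C_j\eta_k\beta_k^{-j}$, which is summable in $k$. So $\sum_k\nabla\phi_k$ is a smooth gradient.

Each index either has $\gamma_k=0$ or is {\it tilted}. For a tilted index $n\ge2$ we choose a time $T_n$ and parameters such that
$$
\kappa(T_n)\ge n^2/\beta_n,\qquad\eta_n=E(T_n)/20,\qquad\gamma_n=\sqrt{\beta_n/\kappa(T_n)}. \eqno{(2.16)}
$$
Then $\gamma_n\le\beta_n/n\le\beta_n/2$. Since $\kappa$ is continuous and unbounded, $T_n$ and $\kappa(T_n)$ can be taken arbitrarily large. In particular, (2.15) can be met.

Given a trajectory, put $Z_n:=\max_{[T_n,T_n+1]}|\zeta_n|$. In both examples we shall show that, for all large tilted $n$,
$$
Z_n\ge\frac{\sqrt{\beta_n\kappa(T_n)}}{80}-1\ge\frac n{80}-1. \eqno{(2.17)}
$$
Fix such an $n$, and drop the index from $T_n,\eta_n,\gamma_n,Z_n$. By (2.7), the function $X:=-\la r,e_n\ra$ satisfies
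$$
\dot X=-X+\nu\zeta_n,\qquad X(T+1)\le X(T)/e+Z\,[\ep(T)-\ep(T+1)]. \eqno{(2.18)}
$$
If $\gamma Z>2\beta_n$, then (2.17) is immediate. So we may assume $\gamma Z\le2\beta_n$. Then (2.14) gives, at time $T+1$,
$$
1-\xi\ge4\beta_n\ \Longrightarrow\ \lambda_n=\eta. \eqno{(2.19)}
$$
Since $\eta\gamma/\ep(T)=\sqrt{\beta_n\kappa(T)}/20$, it suffices to prove
$$
\eta\gamma\le4(Z+1)\ep(T). \eqno{(2.20)}
$$

\medskip
{\bf Proof of Theorem 2.2(iii).} Let $e_0=(1,0)$ and $e_k=(0,1)$ for all $k\ge1$, so that $u=(\xi,\zeta)$ and $\zeta_k=\zeta$.

We first show that there are times $T$, with $T$ and $\kappa(T)$ arbitrarily large, such that $\kappa\le2\kappa(T)$ on $[T,T+1]$. Start from a large $s_0$ with $\kappa(s_0)$ large. As long as possible, choose $s_{j+1}\in(s_j,s_j+1]$ with $\kappa(s_{j+1})>2\kappa(s_j)$. Suppose this never stops. Then $s_j\to\infty$, by the continuity of $\kappa$. Since $\kappa\ge\kappa(s_j)/e$ on $[s_j,s_{j+1}]$, we get $\int_0^\infty dt/\kappa<\infty$, contrary to (1.9). So there is a last $s_j$, and it has the required property.

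We choose the parameters by induction. For odd $k$ take $\gamma_k=0$ and any $\eta_k>0$ allowed by (2.15). Even indices $n$ are tilted. For such $n$, first choose $T_n'\ge n$ with $2E(T_n')<\eta_{n-1}$. Then choose $T_n>T_n'$ so that (2.15) and (2.16) hold, $\gamma_n\le\gamma_{n-2}$ if $n\ge4$, and
$$
S(T_n)\ge nS(T_n');\qquad \omega\le\sqrt{\beta_n}/n\ \hbox{ and }\ \kappa\le2\kappa(T_n)\ \hbox{ on }[T_n,T_n+1]. \eqno{(2.21)}
$$
Let $B:=\sum_k\nabla\phi_k$. Then $N=\{u:\ell_k\le\beta_k\ \forall k\}$. This set contains $(1,0)$, and the odd indices show that it lies in $\{\xi\ge1\}$. Hence $y=(1,0)$.

Take any trajectory. The first component of $z$ is $\Lambda/E$, and it tends to $1$ by (2.5). So, if the even index $n$ is large, then $E/2\le\Lambda\le2E$ for all $t\ge T':=T_n'$. In this example
$$
X=\sum_k\gamma_k\lambda_k-\ep\zeta .
$$

{\it Upper bound for $X(T)$.} For $t\ge T'$ we have $\lambda_{n-1}\le2E<\eta_{n-1}$, so $1-\xi<2\beta_{n-1}$. Suppose that also $\zeta\ge-1$. Then $\ell_k<2\beta_{n-1}+\gamma_k<\beta_k$, and hence $\lambda_k=0$, for all $k\le n-2$. Since $\gamma_{n-1}=0$, and $\gamma_k\le\gamma$ for $k\ge n$, we get $X\le2\eta\gamma+\ep$.

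Put $Y:=X-2\eta\gamma-\ep$. At times $t\ge T'$ with $Y>0$ we therefore have $\zeta<-1$, and
$$
\dot Y=-X+\nu(\zeta+1)\le-Y-\ep .
$$
Suppose that $Y(T)>0$. Since $Y$ decreases wherever it is positive, $Y>0$ on all of $[T',T]$. There $\frac d{dt}(e^tY)\le-\dot S$. By (2.13) and (2.21),
$$
0<e^TY(T)\le e^{T'}X(T')+S(T')-S(T)\le(C+1-n)S(T').
$$
This is impossible for large $n$. Hence $X(T)\le2\eta\gamma+\ep(T)$.

{\it Lower bound for $X(T+1)$.} At time $T+1$ we have $\Lambda\ge E(T)/(2e)>3\eta$, so $\sum_{k<n}\lambda_k>\eta$. If $\lambda_k>0$ for some odd $k<n$, then $1-\xi>\beta_k\ge4\beta_n$, and $\lambda_n=\eta$ by (2.19). Otherwise the sum of $\lambda_k$ over even $k<n$ exceeds $\eta$, and $\gamma_k\ge\gamma$ for these $k$. In both cases $\sum_k\gamma_k\lambda_k\ge\eta\gamma$. Hence $X(T+1)\ge\eta\gamma-\ep(T+1)Z$.

Inserting the two bounds in (2.18) gives $(1-2/e)\eta\gamma\le(Z+1)\ep(T)$. Since $1-2/e>1/4$, this proves (2.20), and thus (2.17). For large even $n$, let $t\in[T_n,T_n+1]$ be a time at which $|\zeta|=Z_n$. By (2.16), (2.17) and (2.21),
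$$
\|u(t)-y\|\ge\frac{\sqrt{\beta_n\kappa(T_n)}}{160}\ge\frac n{160}\max\Big\{1,\ \omega(t)\sqrt{\kappa(t)/2}\Big\}.
$$
Both assertions follow. $\Box$

\medskip
{\bf Proof of Theorem 2.1(iii).} The assertion for $\dim H\ge2$ follows from parts (ii) and (iii) of Theorem 2.2. Indeed, compose the potential with the orthogonal projection onto a line or a plane in $H$. This does not change $y$ or the trajectories that start in that subspace.

Now let $\dim H=\infty$. We do not assume (1.9). Let $e_0,e_1,\dots$ be orthonormal, and let $Q$ be the projection onto their orthogonal complement. Put $\gamma_1=0$, $\eta_1=2\ep(0)$ and $\sigma_1=\ep(0)$. All indices $n\ge2$ are tilted. Choose $T_n$ so that (2.15) and (2.16) hold and $E(T_n)\le\sigma_{n-1}$. Then put $\sigma_n:=\ep(T_n)\le\sigma_{n-1}$. Let $B:=\nabla\phi$, where
$$
\phi:=\sum_{k\ge1}\phi_k+G(\xi-1)+\frac12\sum_{k\ge1}\sigma_k\zeta_k^2+\frac12\|Qu\|^2 .
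$$
This is a smooth gradient. The convex function $\phi$ is nonnegative and vanishes exactly at $e_0$. So $y=e_0$ is the only zero of $B$.

Take $u_0=V_{\ep(0)}$, so that $r_0=0$. By (2.11) and (2.12), $\int\|u\|^2d\mu_t\le1$, $z(t)=\bar u_t$ and $\|z\|\le1$. In coordinates, the identity $B(u)=-Ez$ gives
$$
E\la z,e_0\ra=\Lambda-g(\xi-1),\qquad E\la z,e_k\ra=\gamma_k\lambda_k-\sigma_k\zeta_k. \eqno{(2.22)}
$$
If $\xi\le1/2$ at some time, then $E\la z,e_0\ra\ge\lambda_1=2\ep(0)>E$, which is impossible. So $\xi>1/2$ at all times. Hence $\la z,e_0\ra\ge1/2$ and $\Lambda\ge E/2$.

In this example $X=\gamma\lambda_n-(\sigma_n+\ep)\zeta_n$ and $X(0)=0$. If $X>\eta\gamma$, then $\zeta_n<0$, and $\dot X<0$ by (2.18). Therefore $X\le\eta\gamma$ at all times.

At time $T+1$ we have $\Lambda\ge E(T)/(2e)>2\eta$, so $\lambda_k>0$ for some $k<n$. At this time $E\le\sigma_k$, and (2.22) gives $\zeta_k\ge-E/\sigma_k\ge-1$. Hence $1-\xi>\beta_k-\gamma_k\ge\beta_k/2\ge4\beta_n$. By (2.19), $\lambda_n=\eta$, so
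$$
X(T+1)\ge\eta\gamma-[\ep(T)+\ep(T+1)]Z.
$$
Now (2.18) gives $(1-1/e)\eta\gamma\le2Z\ep(T)$. This implies (2.20). By (2.17), the trajectory is unbounded. $\Box$

\medskip
Estimate (2.1) also determines how fast $\ep$ may decay if the DSM is to keep a given convergence rate of $V_a$.

\medskip
{\bf Corollary 2.3.} {\it Let $\ep(t)=e^{-ct}$ with $0<c<1$, and let $\alpha>0$. If $c(1+\alpha)<1$ and $d(a)=O(a^\alpha)$, then
$$
\|u_\d(t)-y\|\le C\ep(t)^\alpha+\d/\ep(t).
$$
In particular, the choice $\ep(t_\d)=\d^{1/(1+\alpha)}$ gives the error $O(\d^{\alpha/(1+\alpha)})$. If $c(1+\alpha)>1$, there is a problem in $\mathbb R^2$ with $d\equiv0$ and a trajectory with $\|u(t)-y\|/\ep(t)^\alpha\to\infty$.}

\medskip
{\bf Proof.} For the first assertion, insert $\kappa\le1/(1-c)$ and $d(E(s))\le Ce^{-c\alpha s}$ in (2.1), and use (2.8).

For the second, take $0<\theta<c(1+\alpha)-1$. Let $N$ be the closed disc of radius $\theta$ centered at $w=(1+\theta,0)$, let $B$ be its normal cone operator, and let $f=0$. Then $R_ap=P_N(p/a)$, where $P_N$ is the projection onto $N$. So $V_a=y=(1,0)$ for all $a$. By (2.7), the vector $q:=r/\ep$ satisfies
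$$
\dot q=-(1-c)q-cu,\qquad u=P_Nq.
$$
Choose the initial pair with $q(0)=(0,1)$. Then $q$ is bounded, and its first coordinate stays nonpositive, so $\|q-w\|\ge1+\theta$. The second coordinates are related by $u_2=\theta q_2/\|q-w\|$. Hence $q_2\ge e^{-(1-c+\theta)t}$, and $u_2$ is at least a positive constant times $q_2$. Since $1-c+\theta<c\alpha$, the assertion follows. $\Box$

\medskip
The borderline case $c(1+\alpha)=1$ is not decided here.

\medskip
{\bf Remark 2.4.} Our characterization concerns nonincreasing $\ep$, while the condition in [5] allows $\ep$ to oscillate. The proof of (2.1) covers that case too. Let $\ep>0$ be locally Lipschitz, with $\ep\to0$ and $-c\le\dot\ep/\ep\le L$ for some $0\le c<1$ and $L<\infty$. Existence, uniqueness and (2.10) do not use the sign of $\nu$. Condition (1.8) holds, so $\kappa$ is bounded and $\|x-y\|\le(1+|\kappa-1|)d(E)\to0$. Since $0\le\la u-x,\rho\ra\le\|\rho\|^2/\ep$, the function $\chi:=\|\rho\|/\ep$ satisfies
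$$
\dot\chi\le-(1-c)\chi+\max\{c,L\}\,\|x-y\|.
$$
Therefore $\chi\to0$ and $u(t)\to y$.

\section{Convergent Iterative Process}

We now discretize (1.4), following Bakushinsky's principle of iterative regularization [12], with a backtracking rule of Armijo type for the step. The process in [1, Theorem 3.1] needs $B\in C^2_{loc}$, and its parameter $\ep_n$ is defined through the unknown distance $\|u_n-V_{\ep_n}\|$. The one in [7, Theorem 11] needs bounds on $B''$ and a condition on $u_0$. The process below uses only computable quantities. We make no claim about the number of its steps.

Let $B:H\to H$ be monotone and continuously Fr\'echet differentiable. Let $\d\ge0$, let $u_0\in H$ be arbitrary, and put $t_0=0$. Define
$$
\ep_n:=\ep(t_n),\qquad p_n:=-[B'(u_n)+\ep_nI]^{-1}[B(u_n)+\ep_nu_n-f_\d],
$$
$$
u_{n+1}:=u_n+h_np_n,\qquad t_{n+1}:=t_n+h_n, \eqno{(3.1)}
$$
where $h_n$ is the largest $h\in\{1,\frac12,\frac14,\dots\}$ such that
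$$
\|B(u_n+hp_n)-B(u_n)-hB'(u_n)p_n\|\le\frac{h\ep_n}{1+t_n}. \eqno{(3.2)}
$$
The inverse exists because $B'(u_n)$ is monotone, and $h_n$ exists because $B$ is differentiable at $u_n$.

\medskip
{\bf Theorem 3.1.} {\it Assume A1), A2), $B\in C^1$ and $K<\infty$. Then $t_n\to\infty$, and there is a function $\psi(t)\to0$, independent of $\d$ and $f_\d$, such that
$$
\|u_n-y\|\le\psi(t_n)+\d/\ep_n,\qquad n\ge0. \eqno{(3.3)}
$$
In particular, $u_n\to y$ for exact data. If $t_\d$ satisfies (2.3) and $n(\d)$ is the last index with $t_n\le t_\d$, then $u_{n(\d)}\to y$ as $\d\to0$.}

\medskip
{\bf Proof.} Put $\Delta_n:=\ep_n-\ep_{n+1}\ge0$, and define
$$
m_0:=0,\qquad m_{n+1}:=(1-h_n)m_n+\Delta_n,\qquad E_n:=\ep_n+m_n.
$$
By (2.6), $m(t_{n+1})\ge e^{-h_n}m(t_n)+\Delta_n/e$. Induction gives $m_n\le e\,m(t_n)$, so $E_n\le K_1\ep_n$ with $K_1:=eK$. The function
$$
\theta(T):=\frac1{1+T}+K_1\sup\{d(a):0<a\le K_1\ep(T)\}
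$$
is nonincreasing and tends to zero, by (1.3). Put
$$
r_n:=B(u_n)+\ep_nu_n-f,\qquad\rho_n:=r_n+m_ny,\qquad x_n:=R_{\ep_n}(f-m_ny).
$$
Exactly as in (2.9),
$$
\|x_n-y\|\le\theta(t_n),\qquad\la u_n-x_n,\rho_n\ra\ge\ep_n\|u_n-x_n\|^2. \eqno{(3.4)}
$$

Let $q_n$ be the vector inside the norm in (3.2) for $h=h_n$. From (3.1) we obtain
$$
\rho_{n+1}+\Delta_n(u_{n+1}-x_{n+1})=(1-h_n)\rho_n+h_n(f_\d-f)+q_n-\Delta_n(x_{n+1}-y).
$$
By (3.4), the norm of the left side is at least $\|\rho_{n+1}\|$. Hence
$$
\|\rho_{n+1}\|\le(1-h_n)\|\rho_n\|+h_n\d+(h_n\ep_n+\Delta_n)\theta(t_n). \eqno{(3.5)}
$$
The numbers $F_n:=E_n+m_n\le2K_1\ep_n$ satisfy $F_{n+1}=(1-h_n)F_n+h_n\ep_n+\Delta_n$. Fix $T\ge0$ and put $D_n:=\|\rho_n\|-\d-\theta(T)F_n$. Then (3.5) gives
$$
D_{n+1}\le(1-h_n)D_n\qquad\hbox{whenever }t_n\ge T. \eqno{(3.6)}
$$
With $T=0$ this yields $\|\rho_n\|\le\d+C_1$ for all $n$, where $C_1:=\|r_0\|+2K_1\theta(0)\ep(0)$.

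Now let $t_n\ge T$, and let $k$ be the first index with $t_k\ge T$. Then $t_k\le T+1$ and $D_k\le C_1$. Since $0\le1-h_j\le e^{-h_j}$, inequality (3.6) gives $D_n\le C_1e^{T+1-t_n}$. In view of (3.4), estimate (3.3) holds with
$$
\psi(t):=\inf_{0\le T\le t}\Big\{(1+2K_1)\theta(T)+\frac{C_1e^{T+1}}{e^t\ep(t)}\Big\}.
$$
This function tends to zero, because $\theta(T)\to0$ and $e^t\ep(t)\ge S(t)/K\to\infty$.

Suppose that $t_n$ is bounded. Then $\sum h_n<\infty$ and $\inf\ep_n>0$. The vectors $r_n=\rho_n-m_ny$ are bounded, and so are the $p_n$, since $\|p_n\|\le(\|r_n\|+\d)/\ep_n$. Hence $u_n$ converges to some $u_*$. For large $n$ we have $h_n<1$, so $h=2h_n$ violates (3.2). By the mean value inequality,
$$
\frac{\ep_n}{1+t_n}<\|p_n\|\sup_{0\le s\le1}\|B'(u_n+2sh_np_n)-B'(u_n)\|.
$$
The right side tends to zero, by the continuity of $B'$ at $u_*$, while the left side is bounded away from zero. This contradiction shows that $t_n\to\infty$.

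Finally, $t_{n(\d)}\ge t_\d-1$ and $\ep_{n(\d)}\ge\ep(t_\d)$. So the last assertion follows from (2.3) and (3.3). $\Box$

\end{document}
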